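# ABOUT SLOWLY VARYING SINGULAR SYSTEMS OF CHANGING RANK WITH EXTERNAL DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract**: The frozen-time stability principle is proved for singular systems $E(t)\dot x=A(t)x+f$ with bounded Lipschitz coefficients, with no assumption on the rank of $E(t)$. If the frozen resolvents are bounded by $1/\delta$ in the closed right half-plane, then slow drift preserves existence, uniqueness and exponential stability in every $L^p$. The admissible drift rate does not depend on the dimension $n$. The $L^2$ gain behaves differently: for normalized coefficients, $n\ge2$ and $\delta\le1/25$, the largest rate which always keeps it below $2/\delta$ is of exact order $\min(\delta^2,\delta/\log n)$. An $L^2$ version of the principle holds for loops with one delayed scalar input, at a rate independent of the delay. With two delayed inputs it fails at every positive rate. As an application, a switching controller stabilizes single-input single-output singular plants with an unknown constant external delay, whose unknown parameters drift slowly within a compact, uniformly impulse-free set of stabilizable and detectable plants.

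## I. INTRODUCTION

De la Sen [1] studies the adaptive control of impulse-free singular plants with an external delay, known order and constant unknown parameters. His stability analysis rests on the frozen-time principle: a system which is uniformly stable for all frozen values of its parameters remains stable when they move slowly. For ordinary differential equations this principle is classical, [2-3]. Adaptive control, however, is meant for plants whose own parameters drift. If the drift reaches the matrix $E$ of a singular plant, then the order can change and differential equations can turn into constraints. However slow the drift, this can happen infinitely often in finite time, and even the existence of solutions is in doubt.

The general theory of time-varying singular systems and of their robust stability uses constant-rank hypotheses, [4-5]. Points where these fail are studied under additional structural conditions, [6]. Multiparameter singular perturbations are treated in [7], and switching between slow and fast roles in [8]. Two lines of work are closest to the present one. The energy method of [9] allows changes of rank, but it needs a symmetric positive semidefinite leading coefficient and a dissipativity inequality. The parabolic theory of [10-11], extended to degenerate equations in [12], needs no symmetry. In the Kato–Tanabe form, it requires the time derivative of the resolvent of the generator to decay like $|s|^{-\rho}$ with $\rho>0$. A change of rank leads in general to the excluded endpoint $\rho=0$.

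The problem is solved here in four steps. The first proves the principle under a condition on the frozen systems which is also necessary (Theorem 1). The second finds the exact order of the drift rate which preserves the frozen gain, and hence the small-gain tolerance to unmodeled dynamics (Theorems 2-3). The third shows that, in the presence of an external delay, the single-input structure considered in [1] is decisive (Theorem 4). The fourth gives an adaptive controller which needs no knowledge of the current order, no convex parameter set and no bound on the disturbances (Theorem 5).

Several tools are borrowed. Appendix A starts from the semigroup description of real interpolation norms, familiar from parabolic theory. Appendix B uses the Coifman–Meyer reduction of square functions to Carleson measures, as in [13], and the matrix Carleson embedding theorem, [14-15]. The example of Theorem 3 adapts McIntosh's combination of a lacunary diagonal matrix with the Hilbert matrix, [16]. Switching through a finite covering family of controllers comes from [17-18]; see [19] for time-varying nonsingular plants.

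**I.1. Notation**: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. $D=d/dt$, $\mathrm i=\sqrt{-1}$ and $\mathbf C_0^+=\{s:\operatorname{Re}s\ge0\}$. Signals are complexified when convenient. The letters $C,c$ denote positive constants which may change from line to line. They are absolute unless stated otherwise.

## II. THE SLOWLY VARYING SINGULAR PLANT

Consider the system
$$E(t)\dot x(t)=A(t)x(t)+f(t),\quad t\ge0,\qquad (Ex)(0)=E(0)x_0,\tag{1}$$
where $x(t)\in\mathbf R^n$. A *solution* is a locally integrable $x$ such that $Ex$ is locally absolutely continuous and (1) holds almost everywhere, with $E\dot x:=(Ex)'-\dot Ex$. Let $0<\delta\le1$ and $\mu>0$.

**Assumption 1**. $\|E(t)\|\le1$ and $\|A(t)\|\le1$, and both functions are Lipschitz with constant $\mu$. □

**Assumption 2**. $\|(sE(t)-A(t))^{-1}\|\le1/\delta$ for all $t\ge0$ and $s\in\mathbf C_0^+$. □

The bound 1 is a normalization. Assumption 2 says that the frozen systems are uniformly stable and impulse-free. The following result is proved in Appendix A.

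**Theorem 1**. There are $\mu_0,K>0$, depending only on $\delta$, with the following property. Let Assumptions 1-2 hold with $\mu\le\mu_0$. Then (1) has exactly one solution for each $x_0$ and each $f\in L^1_{loc}$. For all $1\le p\le\infty$, $0\le\alpha\le\delta/2$ and $T>0$,
$$\|e^{\alpha t}x\|_{L^p(0,T)}\le Kn\,e^{K\mu n}\left(|x_0|+\|e^{\alpha t}f\|_{L^p(0,T)}\right).\tag{2}$$
□

The *gain* of (1) is the least $\Gamma\in[0,\infty]$ such that $\|x\|_{L^2(0,T)}\le\Gamma\|f\|_{L^2(0,T)}$ for all $T$ and all solutions in $L^2_{loc}$ with $x_0=0$.

**Remark 1**. Assumption 2 is necessary for a uniform gain along all slow paths in a given set of pairs $(E,A)$. Indeed, take a constant path and a smooth $x$ which vanishes near $t=0$ and equals $e^{st}\xi$ for $t\ge1$, where $\operatorname{Re}s>0$. Letting $T\to\infty$ gives $|\xi|\le\Gamma|(sE-A)\xi|$.

The pointwise bound on $\dot E$ cannot be replaced by an averaged bound like Assumption 4(c) of [1]. The scalar system with $A=-1$ and $E=\min(3t,\epsilon)$ has total parameter variation $\epsilon$. For zero data it has a nonzero solution, equal to $t^{-1/3}$ near $t=0$. □

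The next result, proved in Appendix B, recovers the frozen gain.

**Theorem 2**. Put $\varepsilon=\sqrt\mu+\mu\log(2n)$. There is an absolute constant $C_0$ such that, if Assumptions 1-2 hold and $C_0\varepsilon<\delta$, then (1) has exactly one solution in $L^2_{loc}$ for each $x_0$ and $f\in L^2_{loc}$, and its gain is at most $1/(\delta-C_0\varepsilon)$. □

The logarithm cannot be removed. At any fixed rate, the constant in (2) must grow exponentially with $n$.

**Theorem 3**. For all $n\ge2$, $\delta\le1/2$ and $\mu>0$, some system satisfying Assumptions 1-2, with constant $A$ and analytic $E$, has gain at least
$$\frac1{8\delta}\,2^{(n/12)\exp(-4\pi\delta/\mu)}.\tag{3}$$

**Proof**. It suffices to construct a complex system of dimension $m=\lfloor n/2\rfloor$. Passing to real and imaginary parts preserves both assumptions, and for odd $n$ one adds the equation $0=-x_n+f_n$.

For $q>1$ and $\kappa>0$, put $W=\operatorname{diag}(q,\dots,q^m)$ and
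$$A=-2\delta I,\qquad E(t)=e^{\mathrm iWt}E_0e^{-\mathrm iWt},\qquad E_0=\kappa W^{-1}+F,$$
where
$$F_{jj}=0,\qquad F_{jk}=\frac{\mathrm i\mu}{\pi(j-k)(q^j-q^k)}\quad(j\ne k).$$
The matrix $\mathrm i(WE_0-E_0W)$ has zero diagonal and off-diagonal entries $-\mu/(\pi(j-k))$. Hilbert's inequality therefore gives $\|\dot E\|\le\mu$.

As $q\to\infty$, $E_0\to0$ and $W^{1/2}E_0W^{1/2}\to\kappa I$. Thus, for large $q$, $\|E_0\|\le1$ and the numerical range of $E_0$ lies in the sector $|\arg z|\le\pi/3$. It follows that $|\xi^*(sE_0+2\delta I)\xi|\ge\delta|\xi|^2$ on $\mathbf C_0^+$. Both assumptions hold.

The function $x=e^{\mathrm iWt}\xi$ satisfies the equation with $f=e^{\mathrm iWt}(\mathrm iE_0W+2\delta I)\xi$. Multiplying $x$ by slowly varying cutoffs shows that the gain is at least the reciprocal of the least singular value of $\mathrm iE_0W+2\delta I$. As first $q\to\infty$ and then $\kappa\to0$, this matrix tends to $2\delta(I-\lambda H)$. Here $\lambda=\mu/(2\pi\delta)$, while $H_{jk}=1/(k-j)$ for $k>j$ and $H_{jk}=0$ otherwise.

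Let $L=\lceil e^{2/\lambda}\rceil$, so that $\lambda\sum_{j=1}^L1/j\ge2$. By induction on $l$, the first $m-lL$ entries of $(\lambda H)^l(1,\dots,1)^T$ are at least $2^l$. Every term of $(I-\lambda H)^{-1}=\sum_l(\lambda H)^l$ has nonnegative entries. Hence
$$\|(I-\lambda H)^{-1}\|\ge2^l/\sqrt2,\qquad l=\lfloor m/(2L)\rfloor .$$
For suitable $\kappa$ and $q$, the gain is thus at least $2^l/(4\delta)$. Now (3) follows from $m\ge n/3$ and $L\le2e^{4\pi\delta/\mu}$. □

**Corollary 1**. Let $\mu^*(n,\delta)$ be the supremum of the rates $\mu$ for which Assumptions 1-2 imply a gain of at most $2/\delta$. For $n\ge2$ and $\delta\le1/25$,
$$c\min\left(\delta^2,\frac\delta{\log n}\right)\le\mu^*(n,\delta)\le C\min\left(\delta^2,\frac\delta{\log n}\right).$$

**Proof**. Theorem 2 gives the lower bound. For $\mu=8\pi\delta/\log n$, the quantity (3) equals $2^{\sqrt n/12}/(8\delta)$. This exceeds $2/\delta$ once $n$ exceeds an absolute constant. It remains to prove $\mu^*\le C\delta^2$, which also covers the remaining values of $n$.

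Use the classical rotating example $E=I_2$, $A(t)=e^{2aJt}A_0e^{-2aJt}$, where
$$a=5\delta,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_0=a\begin{pmatrix}1&-2\\2&-3\end{pmatrix}.$$
The matrix $A_0+aI$ is nilpotent of norm $4a$, and Assumptions 1-2 hold with $\mu=200\delta^2$. The system is unstable because $A_0-2aJ=\operatorname{diag}(a,-3a)$. Adding trivial algebraic equations gives any $n\ge2$. □

## III. CLOSED LOOPS WITH EXTERNAL DELAY

Suppose that a plant receives $u(t)$ and $u(t-h)$, and that its controller uses the present output and $u(t-h)$. Collecting the variables of both in $x$ gives
$$E(t)\dot x(t)=A(t)x(t)+d(t)u(t-h)+f(t),\qquad u(t)=k(t)^Tx(t),\tag{4}$$
with $h>0$, $(Ex)(0)=E(0)x_0$ and $u=\Psi$ on $[-h,0)$. The controller may be singular and may have direct feedthrough.

**Assumption 3**. $E,A,d,k$ have norms at most 1 and Lipschitz constant $\mu$. For every frozen time, the matrix $M(s,z)=sE-A-z\,dk^T$ satisfies $\|M(s,e^{-hs})^{-1}\|\le1/\delta$ on $\mathbf C_0^+$. □

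**Theorem 4**. The following properties hold:

**(i)** Let $u$ be scalar, let Assumption 3 hold and let $\sqrt\mu+\mu\log(2n)\le c\delta^3$. Then (4) has exactly one solution in $L^2_{loc}$ for all $x_0$, $\Psi\in L^2$ and $f\in L^2_{loc}$. For $0\le\alpha\le c\delta^3/(1+h)$ and $T>0$,
$$\|e^{\alpha t}x\|_{L^2(0,T)}\le C\delta^{-3}\left(|x_0|+\|\Psi\|_{L^2}+\|e^{\alpha t}f\|_{L^2(0,T)}\right).$$

**(ii)** Let $u$ have two components, $n=4$ and $h=1$. There is a fixed $\delta>0$ such that, for every $\mu\in(0,1]$, some system satisfying Assumption 3 has an exponentially growing solution with $f=0$ and bounded $\Psi$.

**Proof**. Property (i) is proved in Appendix B. For (ii), put
$$\epsilon_1=\frac\mu\pi\max(\sin\pi t,0),\qquad \epsilon_2=\frac\mu\pi\max(-\sin\pi t,0).$$
Consider the following system with state $(x_1,u_1,x_2,u_2)$:
$$\epsilon_j(t)\dot x_j=-x_j+u_{3-j}(t-1),\qquad 0=-u_j-2x_j+2u_{3-j}(t-1),\qquad j=1,2.$$
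Division by 3 gives the required normalization.

In a frozen system, the transfer function from $u_{3-j}$ to $u_j$ is $2e^{-s}\epsilon_js/(1+\epsilon_js)$. It is bounded by 2 on $\mathbf C_0^+$, and it vanishes for at least one $j$ because $\epsilon_1\epsilon_2=0$. The frozen equations are therefore triangular. Since also $|1+\epsilon_js|\ge1$, Assumption 3 holds with an absolute $\delta$.

Let $\phi$ be the 1-periodic function equal to $\exp\big(\mathrm i\mu^{-1}\log\tan(\pi t/2)\big)$ on $(0,1)$. On $(l,l+1)$, let $j$ be the index with $\epsilon_j>0$, so that $\epsilon_j\dot\phi=\mathrm i\phi$. Put
$$x_j=(1+\mathrm i)^{l-1}\phi,\qquad u_j=(1+\mathrm i)^{l+1}\phi,\qquad x_{3-j}=u_{3-j}=0 .$$
Substitution verifies all four equations. The products $\epsilon_jx_j$ are locally Lipschitz and vanish at the integers, so this is a solution. It grows like $2^{t/2}$, and its real or imaginary part proves (ii). □

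The next lemma explains why one input is different: frozen stability then forces a small-gain condition at high frequency. Put
$$\kappa=\frac8\delta\left(\pi+\log\frac4\delta\right).$$

**Lemma 1**. Let $u$ be scalar and let Assumption 3 hold. If $s\in\mathbf C_0^+$ and $\max(1,|s|)\ge\kappa/h$, then at each frozen time
$$\|(sE-A)^{-1}\|\le3/\delta,\qquad |e^{-hs}k^T(sE-A)^{-1}d|\le1-\delta/4 .\tag{5}$$

**Proof**. Let $|z|\le r:=|e^{-hs}|$. Choose $z'$ with $|z'-z|\le\delta/4$ and $\delta r/4\le|z'|\le r$. Then $z'=e^{-hs'}$ for some $s'\in\mathbf C_0^+$ with $|s'-s|\le\delta\kappa/(8h)$.

If $\kappa/h\le1$, then $\|M(s',z')-M(s,z)\|\le3\delta/8$. Otherwise $|s'/s-1|\le\delta/8$, and
$$M(s',z')=\frac{s'}sM(s,z)+\left(\frac{s'}s-1\right)(A+z\,dk^T)+(z-z')dk^T .$$
In both cases $\|M(s,z)^{-1}\|\le3/\delta$. Taking $z=0$ gives the first bound.

With $g=k^T(sE-A)^{-1}d$, one has $(1-zg)(1+zk^TM(s,z)^{-1}d)=1$. Hence $|1-zg|\ge\delta/4$ on the whole disc $|z|\le r$, which gives the second bound. □

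## IV. ADAPTIVE CONTROL

Consider the single-input single-output plant of [1], now with drifting parameters and measurement noise:
$$E(t)\dot x=A(t)x+b(t)u(t)+d(t)u(t-h)+v(t),\qquad y=c(t)^Tx+\eta(t).\tag{6}$$
The initial data are $x_0$ and $\Psi$, as in (4). The unknown parameter $\theta(t)=(E,A,b,d,c,h)$ stays in a known compact set $\Omega$, and its component $h\ge0$ is constant in time.

**Assumption 4**. **(a)** There are $\sigma_0\ge0$ and $\gamma$ such that $\|(sE-A)^{-1}\|\le\gamma$ for all $\theta\in\Omega$ and $\operatorname{Re}s\ge\sigma_0$.

**(b)** $\operatorname{rank}[sE-A,\ b+de^{-hs}]=\operatorname{rank}[sE^T-A^T,\ c]=n$ for all $\theta\in\Omega$ and $s\in\mathbf C_0^+$. □

Condition (a) is what is meant by *uniformly impulse-free*. It allows unstable poles and changes of the rank of $E$, but it excludes unstable poles which escape to infinity.

**Theorem 5**. Under Assumption 4, there are $\mu,\alpha',\Gamma>0$ and a causal output feedback, all determined by $\Omega$, with the following property. For every $\mu$-Lipschitz parameter path in $\Omega$, all $x_0$, all bounded $\Psi$ and all locally bounded $v,\eta$, the closed loop has exactly one locally bounded solution. For almost every $t$,
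$$|x(t)|+|u(t)|\le\Gamma\Big(e^{-\alpha't}\big(|x_0|+\|\Psi\|_{L^\infty}\big)+\operatorname*{ess\,sup}_{0\le r\le t}e^{-\alpha'(t-r)}\big(|v(r)|+|\eta(r)|\big)\Big).$$
□

The proof occupies the rest of this section. Constants may now depend on $\Omega$, but not on $\mu$ once it is small.

### A. Candidate Controllers

Fix $\theta\in\Omega$. Write its transfer function as $\Delta/M$, where $M$ now denotes the monic multiple of $\det(sE-A)$, of degree $q$, and $\Delta=\Delta_0+\Delta_1e^{-hs}$. By (a), the polynomials $\Delta_0,\Delta_1$ have degree at most $q$. At a zero of $M$ in $\mathbf C_0^+$, (b) shows that $\operatorname{Adj}(sE-A)$ has rank one and that $\Delta\ne0$.

Hermite interpolation therefore gives a polynomial $S_0$ of degree less than $q$ such that
$$S=\frac{S_0}{(s+1)^q},\qquad R=\frac{(s+1)^q-\Delta S}{M}$$
have no poles in $\mathbf C_0^+$. Both $S$ and $R-1$ are sums of delayed and undelayed strictly proper rational functions. Their impulse responses are piecewise smooth, have finitely many jumps, and decay exponentially together with their derivatives.

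For $\theta'\in\Omega$, form the closed-loop matrix
$$Q_{\theta'}(s)=\begin{pmatrix}sE'-A'&-b'-d'e^{-h's}\\ S(s)c'^T&R(s)\end{pmatrix}.$$
At $\theta'=\theta$, its determinant is a nonzero constant times $(s+1)^q$. For some $\alpha>0$, its inverse is uniformly bounded on $\operatorname{Re}s\ge-3\alpha$ for all $\theta'\in\Omega$ near $\theta$. For bounded $s$, this follows by continuity. For large $s$, put $s'=s+\sigma_0+1$. The identity
$$s'E'-A'=\frac{s'}s(sE'-A')+\left(\frac{s'}s-1\right)A'$$
and (a) bound $(sE'-A')^{-1}$ uniformly, while $S\to0$ and $R\to1$.

By compactness, finitely many pairs $(R_i,S_i)$, $1\le i\le p$, serve all of $\Omega$, with a common bound and a common $\alpha<1/4$. Call $i$ *good* for the parameters in its neighborhood. Let $r_0>0$ be a Lebesgue number of this covering, so that each subset of $\Omega$ of diameter at most $r_0$ has a common good index. Decrease $\alpha$ so that the impulse responses and their derivatives are $O(e^{-3\alpha t})$, and so that $\alpha$ is admissible in Theorem 1 for the normalized pairs $(E,A-\sigma_0E)$.

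### B. Properties of the Trajectories

Replace $x$ by $x-e^{-t}x_0$, and absorb the resulting terms and $\Psi$ into $v$ and $\eta$. The initial data may then be taken to be zero, and all signals are extended by zero to $t<0$. Put
$$\|z\|_t=\operatorname*{ess\,sup}_{r\le t}e^{-\alpha(t-r)}|z(r)|,\qquad e_i=R_i(D)u+S_i(D)y,$$
$$Y(t)=\|u\|_t+\|y\|_t,\qquad \omega(t)=\|v\|_t+\|\eta\|_t .$$
The signal $Y$ is available to the controller, and $\|e_i\|_t\le CY(t)$.

**Lemma 2**. There is $C_1$ such that, for small $\mu$, every locally bounded trajectory of (6) satisfies
$$\|x\|_t\le C_1\big(Y(t)+\omega(t)\big).\tag{7}$$
If $i$ is good throughout $[t_0,t]$ and $e_i=0$ there, then
$$Y(t)\le C_1\big(e^{-\alpha(t-t_0)}Y(t_0)+\omega(t)\big).\tag{8}$$

**Proof**. Put $Z(t)=\big\||Ex|+|u|\big\|_t$. Apply Theorem 1 in $L^\infty$ to $(E,A-\sigma_0E)$, treating $\sigma_0Ex$ as part of the forcing. This bounds $\|x\|_t$. Equation (6) and the properties of the impulse responses then give
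$$\|x\|_t+Y(t)+\|(Ex)'\|_t+\|(u-e_i)'\|_t\le C\big(Z(t)+\omega(t)\big).\tag{9}$$

Let $J=(1+\epsilon D)^{-3}$ with $0<\epsilon\le1$. Then $\|z-Jz\|_t\le C\epsilon\|z'\|_t$ whenever $z(0)=0$. Also $|J(Ex)(t)-E(t)Jx(t)|\le C\mu\|x\|_t$. Applying these facts to $Ex$ and $u-e_i$ gives, for almost every $t$,
$$|Ex(t)|+|u(t)|\le C\big(|Jx(t)|+|Ju(t)|+\|e_i\|_t\big)+C(\epsilon+\mu)\big(Z(t)+\omega(t)\big).\tag{10}$$

Fix $t$ and let $i$ be good for $\theta(t)$. On $(-\infty,t]$,
$$Q_{\theta(t)}(D)\binom xu=\binom{Dg_1+g_2+v}{e_i-S_i(D)(g_3+\eta)},$$
where
$$g_1=(E(t)-E)x,\qquad g_3=(c-c(t))^Tx,$$
$$g_2=(\dot E+A-A(t))x+(b-b(t))u+(d-d(t))u(\cdot-h).$$
By (9), each $|g_l(r)|$ is at most $C\mu(1+t-r)e^{\alpha(t-r)}(Z(t)+\omega(t))$.

The function $(1+\epsilon s)^{-3}Q_{\theta(t)}(s)^{-1}$ and its product with $s$ are integrable on $\operatorname{Re}s=-2\alpha$. Their causal impulse responses are thus bounded by $C_\epsilon e^{-2\alpha\tau}$. Hence
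$$|Jx(t)|+|Ju(t)|\le C_\epsilon\big(\mu Z(t)+\omega(t)+\|e_i\|_t\big).$$
Choose first $\epsilon$ and then $\mu$ small. Inequality (10) becomes
$$|Ex(t)|+|u(t)|\le\tfrac12Z(t)+C\big(\omega(t)+\|e_i\|_t\big).\tag{11}$$

The weighted supremum of (11) over $[0,t]$ gives $Z\le C(Y+\omega)$. Together with (9), this proves (7). If $i$ is good and $e_i=0$ on $[t_0,t]$, take the supremum over that interval only. This gives
$$Z(t)\le Ce^{-\alpha(t-t_0)}\big(Z(t_0)+Y(t_0)\big)+C\omega(t),$$
and (8) follows. □

### C. Switching Law and Robust Stability

Choose $T_0$ with $C_1e^{-\alpha T_0}\le1/4$. During each period $[lT_0,(l+1)T_0)$ the control is defined by
$$R_i(D)u+S_i(D)y=0,$$
starting with $i=1$. The index is kept if $Y((l+1)T_0)\le Y(lT_0)/2$. Otherwise it is *rejected* and replaced by the next index in cyclic order.

**Proof of Theorem 5**. By Theorem 1, $x$ is a causal, $L^\infty$-bounded linear function of $(Ex,u,v)$. During a period, $Ex$ and $u=u-e_i$ are Volterra integrals of $x,u,v,\eta$ with bounded kernels. Picard iteration for the pair $(Ex,u)$ therefore gives a unique locally bounded solution, whichever index is active.

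By (9), the bound $Z\le C(Y+\omega)$ and Gronwall's inequality, there is $G\ge1$ such that
$$Y(t)\le G\big(Y(lT_0)+\omega(t)\big),\qquad lT_0\le t\le(l+1)T_0.\tag{12}$$
Choose an integer $\ell$ with $G^p2^{p-\ell}\le1/2$, and require $\mu\ell T_0\le r_0$. In any block $[t_1,t_2]$ of $\ell$ periods, some index is then good throughout. There are two cases.

If this index is rejected at a time $t\in(t_1,t_2]$, then (8) gives
$$Y(t)\le\tfrac14Y(t-T_0)+C_1\omega(t)\le\tfrac12Y(t)+C_1\omega(t).$$
By (12), $Y(t_2)\le C\omega(t_2)$.

If it is not rejected, the block contains at most $p-1$ rejections, and $Y$ is at least halved in each of the other periods.

In both cases,
$$Y(t_2)\le\tfrac12Y(t_1)+C\omega(t_2).$$
Take $0<\alpha'\le\alpha$ with $e^{\alpha'\ell T_0}\le3/2$ and iterate over consecutive blocks. Inequalities (12) and (7) complete the proof. □

## APPENDIX A. Proof of Theorem 1

**Lemma A.1**. Let $N(t)$, $0\le t\le T$, be invertible $n\times n$ matrices with Lipschitz constant $\nu$, and let $\|(I+sN(t))^{-1}\|\le\gamma$ on $\mathbf C_0^+$. There are $\nu_0,C>0$, depending only on $\gamma$, such that for $\nu\le\nu_0$ the solution of $N\dot x+x=g$, $x(0)=0$, satisfies
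$$\|x\|_{L^p}\le Cne^{C\nu n}\|g\|_{L^p},\qquad1\le p\le\infty .$$

**Proof**. All constants depend only on $\gamma$. Primes denote derivatives in an auxiliary variable $\tau>0$, and the argument $t$ is often omitted.

*Step 1: the frozen impulse response.* Put
$$\Phi(\tau)=e^{-\tau N^{-1}},\qquad G=-\Phi',\qquad \varphi=\|G\|.$$
The Laplace transform of $G$ is $\hat G=(I+sN)^{-1}$. Since $\|sN\hat G\|\le1+\gamma$, a Neumann series bounds $\hat G$ by $2\gamma$ on a sector $|\arg s|\le\pi/2+c$. On this sector, $\partial_t\hat G=-s\hat G\dot N\hat G$. The usual contour integrals for analytic semigroups give
$$\|\Phi^{(j)}(\tau)\|\le C\tau^{-j}\quad(0\le j\le3),\qquad \|\partial_tG(\tau)\|\le C\nu\tau^{-2}.\tag{A.1}$$
Moreover, $\partial_tG=-(G*\dot NG)'$, where the convolution is in $\tau$.

Let $N^{-1}=W_1\Sigma W_2$ be a singular value decomposition, with singular values $\sigma_i$. By (A.1), both $\Phi(\tau/2)W_1(I+\tau\Sigma)$ and $(I+\tau\Sigma)W_2\Phi(\tau/2)$ have norm at most $C$. Since $G(\tau)=\Phi(\tau/2)N^{-1}\Phi(\tau/2)$,
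$$\varphi(\tau)\le C\sum_{i=1}^n\frac{\sigma_i}{(1+\tau\sigma_i)^2},\qquad \int_0^\infty\varphi\,d\tau\le\Lambda:=Cn .\tag{A.2}$$

*Step 2: a transport equation.* Put $U(t,\tau)=G(t,\tau)x(t)$, so that $x=\int_0^\infty U\,d\tau$. Since $\dot x=N^{-1}(g-x)$,
$$(\partial_t-\partial_\tau)U=F:=-G'g-(G*\dot NU)'.$$
Split the convolution at $\tau/2$ and integrate by parts in one half. This gives
$$\begin{aligned}(G*\dot NU)'(\tau)={}&\int_0^{\tau/2}G'(\tau-\rho)\dot NU(\rho)\,d\rho+G(\tau/2)\dot NU(\tau/2)+\dot NU'(\tau)\\&-\Phi(\tau/2)\dot NU'(\tau/2)-\int_0^{\tau/2}\Phi(\rho)\dot NU''(\tau-\rho)\,d\rho .\end{aligned}$$
For $\tau/2\le\rho\le\tau$,
$$U^{(j)}(\rho)=\Phi^{(j)}(\rho-\tau/4)U(\tau/4),\qquad G'(\rho)=\Phi'(\rho-\tau/4)G(\tau/4).$$
Consequently,
$$\tau|F(\tau)|\le C\varphi(\tau/4)\Big(|g|+\nu\int_0^\tau|U|\,d\rho\Big)+C\nu|U(\tau/4)|.\tag{A.3}$$

*Step 3: a bounded weight.* The integral in (A.3) transfers signal from short time scales to long ones. It will be absorbed by a weight which changes only at the scales where the frozen system is active:
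$$w(t,\tau)=\exp\Big(-\beta\int_\tau^\infty\varphi(t,\rho)\,d\rho\Big).$$
One has $e^{-\beta\Lambda}\le w\le1$ and $w'=\beta\varphi w$. By (A.1), there is $\beta_0\in(0,1]$ such that, for $0<\beta\le\beta_0$ and $\nu\le1$,
$$|\partial_t\log w|\le\frac1{4\tau},\qquad |\partial_\tau\log w|\le\frac1{4\tau}.$$
In particular, $w(\tau)\le2w(\tau/4)$.

The function $V=\tau|U|/w$ vanishes at $t=0$. Along each line $t+\tau=\text{const}$ it satisfies
$$\frac{dV}{dt}\le-\frac V{2\tau}+\frac{\tau|F|}w .\tag{A.4}$$
The quantities $V^*=\sup V$ and $I^*=\iint|U|/w$, taken over $[0,T]\times(0,\infty)$, are finite. Indeed, $-N(t)^{-1}$ is Hurwitz and continuous on $[0,T]$, so $U$ decays exponentially in $\tau$, uniformly in $t$.

*Step 4: $p=\infty$.* From $U'(\rho)=-G(\rho/2)U(\rho/2)$ one gets $\rho|U'(\rho)|\le2V^*(\varphi w)(\rho/2)$. Therefore
$$\int_0^\tau|U|\,d\rho\le\tau|U(\tau)|+\int_0^\tau\rho|U'|\,d\rho\le\frac5\beta V^*w(\tau).$$
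In particular, $|x|\le5V^*/\beta$. By (A.3) and (A.4),
$$V^*\le2\operatorname{ess\,sup}\frac{\tau^2|F|}w\le Ce^{\beta\Lambda}\|g\|_{L^\infty}+C_2\frac\nu\beta V^*.$$

*Step 5: $p=1$.* Integrating (A.4) along all the lines gives $I^*\le2\iint\tau|F|/w$. For $\rho\ge0$,
$$\int_\rho^\infty\frac{\varphi(\tau/4)}{w(\tau)}\,d\tau\le\frac4{\beta w(\rho/4)}\le\frac8{\beta w(\rho)} .$$
Insert (A.3) and apply Fubini's theorem. After enlarging $C_2$,
$$\|x\|_{L^1}\le I^*\le\frac C\beta e^{\beta\Lambda}\|g\|_{L^1}+C_2\frac\nu\beta I^*.$$

Finally, take $\beta=2C_2\nu+\beta_0/(2n)$. This is at most $\beta_0$ when $\nu\le\nu_0:=\min(1,\beta_0/(4C_2))$. The last terms in Steps 4 and 5 are then absorbed, and $\beta^{-1}e^{\beta\Lambda}\le Cne^{C\nu n}$. The Riesz–Thorin theorem gives the other values of $p$. □

**Proof of Theorem 1**. Put $A_\alpha=A+\alpha E$ and $N=-A_\alpha^{-1}E$. The substitution $z=e^{\alpha t}(x-e^{-t}x_0)$ turns (1) into
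$$N\dot z+z=g:=-A_\alpha^{-1}e^{\alpha t}\big(f+(A+E)e^{-t}x_0\big),\qquad (Nz)(0)=0 .$$
Here $\|A_\alpha^{-1}\|\le2/\delta$ and $\|(I+sN)^{-1}\|\le3/\delta$ on $\mathbf C_0^+$. The Lipschitz constant of $N$ is at most $8\mu/\delta^2$.

For $\epsilon>0$, the matrix $N_\epsilon=N+\epsilon I$ is invertible. It satisfies the same resolvent bound, because
$$I+sN_\epsilon=(1+\epsilon s)\Big(I+\frac s{1+\epsilon s}N\Big).$$
For $\mu\le\mu_0(\delta)$, Lemma A.1 thus applies to $N_\epsilon$ with a constant $\Gamma=Kne^{K\mu n}$ independent of $\epsilon$.

For bounded $g$, the corresponding solutions $z_\epsilon$ are uniformly bounded, and
$$N_\epsilon(t)z_\epsilon(t)=\int_0^t(\dot Nz_\epsilon-z_\epsilon+g)\,dr.$$
A weak-star limit point is a solution for $N$ and satisfies all the $L^p$ bounds.

Now let $z\in L^1(0,T)$ be any solution, with $g\in L^1$. Extend it by zero to $t<0$, and mollify it with a kernel supported in $(0,\rho)$ to obtain $z^\rho$. Applying Lemma A.1 to $z^\rho$ and letting $\epsilon\to0$ gives
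$$\|z^\rho\|_{L^1}\le\Gamma\|N\dot z^\rho+z^\rho\|_{L^1}.$$
Friedrichs' commutator lemma, valid for Lipschitz coefficients in $L^p$ with $1\le p<\infty$, gives $N\dot z^\rho+z^\rho\to g$ in $L^1$. Hence $\|z\|_{L^1}\le\Gamma\|g\|_{L^1}$.

This proves uniqueness. It also shows that the solutions for bounded truncations of an integrable $g$ converge in $L^1$ to a solution. Fatou's lemma preserves the $L^p$ bounds. Returning to $x$ gives (2). □

## APPENDIX B. Proofs of Theorem 2 and Theorem 4(i)

Extend the coefficients as constants to $t<0$, and assume $\mu\le1$. In this appendix, norms of functions are those of $L^2(\mathbf R)$. The following published result is used.

**Matrix Carleson embedding theorem** ([14-15]). Let $W_I$ be positive semidefinite $n\times n$ matrices indexed by the dyadic intervals. Suppose that $\sum_{I\subset J}W_I\le|J|\,I_n$ for every dyadic $J$. If $x_I$ denotes the mean of $x$ over $I$, then $\sum_Ix_I^*W_Ix_I\le C\log^2(2n)\|x\|^2$. □

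Fix $\sigma\ge0$ and put $\lambda_j=2^j\max(1,\sigma)$. Take a standard smooth, real, even dyadic partition $\sum_{j\ge0}\psi_j(\omega)^2=1$. Here $\psi_0$ is supported in $|\omega|\le2\lambda_0$ and, for $j\ge1$, $\psi_j$ is supported in $\lambda_j/2\le|\omega|\le2\lambda_j$. Let $K_j$ be the convolution kernel of $\psi_j$, and write $x_j=K_j*x$. For any $\mu$-Lipschitz matrix function $B$, Young's inequality gives
$$\|(Bx)_j-Bx_j\|\le C\mu\lambda_j^{-1}\|x\|.\tag{B.1}$$

**Lemma B.1**. For $x\in C_c^\infty$,
$$\sum_j\|(E\dot x)_j-E\dot x_j\|^2\le C\mu^2\log^2(2n)\|x\|^2.$$

**Proof**. Only the Lipschitz bound on $E$ is used, so a dilation reduces the claim to $\lambda_0=1$. Integration by parts gives
$$(E\dot x)_j-E\dot x_j=\Theta_jx-(\dot Ex)_j,\qquad \Theta_jx(t)=\int K_j'(t-r)\big(E(r)-E(t)\big)x(r)\,dr .$$
One has $\sum_j\|(\dot Ex)_j\|^2\le\mu^2\|x\|^2$. The kernel of $\Theta_j$, and $2^{-j}$ times its $r$-derivative, are bounded by $C\mu2^j(1+2^j|t-r|)^{-3}$. This settles the term $j=0$.

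For $j\ge1$, the integral of that kernel in $r$ is $B_j=K_j*\dot E$. Let $\mathcal E_j$ be averaging over the dyadic intervals of length $2^{-j}$, and put $\Theta_j^0=\Theta_j-B_j\mathcal E_j$. Suppose that $y$ has spectrum in $2^l\le|\omega|<2^{l+1}$, where $l\in\mathbf Z$.

If $l\le j$, use that $\Theta_j^0$ annihilates constants and obeys the same size bound on its kernel. This gives $\|\Theta_j^0y\|\le C\mu2^{-j}\|\dot y\|$.

If $l>j$, write $y=\dot z$ with $\|z\|\le2^{-l}\|y\|$. Integration by parts gives $\|\Theta_jy\|\le C\mu2^j\|z\|$. Also,
$$\|\mathcal E_jy\|^2\le4\cdot2^j\sum_{i\in\mathbf Z}|z(i2^{-j})|^2\le C2^j\big(2^j\|z\|^2+\|z\|\|y\|\big)\le C2^{j-l}\|y\|^2 .$$

In both cases $\|\Theta_j^0y\|\le C\mu2^{-|j-l|/2}\|y\|$. Young's inequality for sequences now gives $\sum_j\|\Theta_j^0x\|^2\le C\mu^2\|x\|^2$.

Finally,
$$\sum_{j\ge1}\|B_j\mathcal E_jx\|^2=\sum_Ix_I^*W_Ix_I,\qquad W_I=\int_IB_j^*B_j\,dt\quad(|I|=2^{-j}),$$
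with $W_I=0$ for $|I|\ge1$. For a dyadic $J$ and a unit vector $\xi$, split $\dot E\xi$ into its parts on and off the concentric interval $3J$. By Plancherel's theorem, the first part contributes at most $C\mu^2|J|$ to $\sum_{I\subset J}\xi^*W_I\xi$. The convolution of the second part with $K_j$ is at most $C\mu/(2^j|J|)$ on $J$, so it contributes at most the same amount. The embedding theorem completes the proof. □

Take a real Schwartz function $\chi$ with $\|\chi\|=1$ and spectrum in $[-1/4,1/4]$. Put
$$a_j=\sqrt\mu\,\lambda_j,\qquad \chi_{j\tau}(t)=\sqrt{a_j}\,\chi(a_j(t-\tau)),\qquad x_{j\tau}=\chi_{j\tau}x_j .$$
For a family of functions, write $[\![g_{j\tau}]\!]^2=\sum_j\int_{\mathbf R}\|g_{j\tau}\|^2d\tau$. Then $[\![x_{j\tau}]\!]=\|x\|$. For $j\ge1$, the spectrum of $x_{j\tau}$ lies in $|\omega|\ge\lambda_j/4$. Let
$$P=E(t)(D+\sigma)-A(t),$$
and let $P^\tau$ be this operator with its coefficients frozen at time $\tau$. Recall that $\varepsilon=\sqrt\mu+\mu\log(2n)$.

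**Lemma B.2**. For $x\in C_c^\infty$, uniformly in $\sigma\ge0$,
$$[\![P^\tau x_{j\tau}-(Px)_{j\tau}]\!]\le C\sqrt\mu\,\|Px\|+C\varepsilon\|x\|.\tag{B.2}$$
For $\mu$-Lipschitz bounded $B$ and $y\in L^2$,
$$[\![B(\tau)y_{j\tau}-(By)_{j\tau}]\!]\le C\sqrt\mu\,\|y\|.\tag{B.3}$$

**Proof**. Inequality (B.3) follows from (B.1) and $\int(t-\tau)^2\chi_{j\tau}(t)^2d\tau\le Ca_j^{-2}$.

Lemma B.1, together with (B.1) for $\sigma E$ and $A$, gives
$$\sum_j\|Px_j-(Px)_j\|^2\le C\mu^2\log^2(2n)\|x\|^2.\tag{B.4}$$
Next,
$$P^\tau x_{j\tau}-\chi_{j\tau}Px_j=E(\tau)\dot\chi_{j\tau}x_j+\chi_{j\tau}\big[(E(\tau)-E)(D+\sigma)-(A(\tau)-A)\big]x_j .$$
Since $\|(D+\sigma)x_j\|\le3\lambda_j\|x_j\|$, the $L^2(dt\,d\tau)$ norm of this expression is at most
$$C\sqrt\mu\big(\lambda_j\|Ex_j\|+\|x_j\|\big).$$
In view of (B.4), it remains to prove
$$\lambda_j\|Ex_j\|\le C\big(\|Px_j\|+\|x_j\|\big).$$

Use the identity $(D+\sigma)(Ex_j)=Px_j+(A+\dot E)x_j$. For $j=0$, the claim follows from $\|(D+\sigma)z\|\ge\sigma\|z\|$ if $\sigma\ge1$, and from $\|E\|\le1$ otherwise. For $j\ge1$, take a smooth multiplier which equals 1 on the support of $\psi_j$ and is supported in $\lambda_j/4\le|\omega|\le4\lambda_j$. As in (B.1), it changes $Ex_j$ by at most $C\mu\lambda_j^{-1}\|x_j\|$. The filtered function has norm at most $C\lambda_j^{-1}\|(D+\sigma)(Ex_j)\|$. □

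**Proof of Theorem 2**. By Assumption 2 and Plancherel's theorem, $\|P^\tau x_{j\tau}\|\ge\delta\|x_{j\tau}\|$. Since $\delta\le1$, (B.2) gives
$$\|Px\|\ge(\delta-C_0\varepsilon)\|x\|,\qquad \sigma\ge0 .\tag{B.5}$$
After time reversal, the formal adjoint of $P$ has the same form with transposed coefficients, apart from a term of norm at most $\mu$. It also satisfies (B.5) once $C_0$ is enlarged.

By Friedrichs' lemma, both estimates extend to the maximal domains. For $P$ this domain is $\{x\in L^2:Ex\in H^1\}$. Thus $P$ is injective, its range is closed, and the orthogonal complement of the range is zero. Hence $P$ is invertible and $\|P^{-1}\|\le\Gamma:=1/(\delta-C_0\varepsilon)$.

To prove causality, let $P_0=ED-A$ and $P_\zeta=e^{-\zeta t}P_0e^{\zeta t}$. These operators have a common domain, depend holomorphically on $\zeta$, and are unitarily equivalent for equal values of $\operatorname{Re}\zeta$. They are therefore invertible on an open half-plane containing $\mathbf C_0^+$.

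For compactly supported $f$, the function $\zeta\mapsto e^{\zeta t}P_\zeta^{-1}e^{-\zeta t}f$ is holomorphic with values in $L^2_{loc}$. It does not depend on $\operatorname{Im}\zeta$, so it is constant. Hence $x=P_0^{-1}f$ satisfies
$$\|e^{-\sigma t}x\|\le\Gamma\|e^{-\sigma t}f\|,\qquad \sigma\ge0.$$
Letting $\sigma\to\infty$ shows that $x=0$ on any left half-line on which $f=0$. By density, $P_0^{-1}$ is causal.

Causality gives existence and the gain bound on every interval $(0,T)$ for $x_0=0$. Other initial values are handled by subtracting $e^{-t}x_0$. For uniqueness, cut off a solution with zero data smoothly after time $T$. Its image under $P_0$ vanishes before $T$, and so does the solution. □

**Proof of Theorem 4(i)**. Let $x\in C_c^\infty$ and put
$$u=k^Tx,\qquad w=u(\cdot-h),\qquad f=Px-e^{-\sigma h}dw .$$
Lemma B.2 uses only Assumption 1. It gives
$$P^\tau x_{j\tau}=e^{-\sigma h}d(\tau)w_{j\tau}+r_{j\tau},\qquad u_{j\tau}=k(\tau)^Tx_{j\tau}+r'_{j\tau},\tag{B.6}$$
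where
$$[\![r_{j\tau}]\!]+[\![r'_{j\tau}]\!]\le\rho:=C\big(\|f\|+\varepsilon\|x\|\big).$$
Call $j$ *high* if $\lambda_0\ge\kappa/h$ or $\lambda_j\ge4\kappa/h$, and *low* otherwise. Subscripts $H$ and $L$ restrict the norm to these indices.

For high $j$, (5) holds at $s=\sigma+\mathrm i\omega$ on the whole spectrum of the functions in (B.6). Therefore
$$[\![u_{j\tau}]\!]_H\le(1-\delta/4)[\![w_{j\tau}]\!]_H+C\rho/\delta .$$
Since $\|w_j\|=\|u_j\|$, the two bracketed norms are equal. They are thus at most $C\rho/\delta^2$. By (5) and (B.6), $[\![x_{j\tau}]\!]_H\le C\rho/\delta^3$.

For low $j$, one has $ha_j\le4\kappa\sqrt\mu$. Hence
$$[\![w_{j\tau}-u_{j\tau}(\cdot-h)]\!]_L\le C\kappa\sqrt\mu\,\|x\|.$$
Thus (B.6) is the frozen delay equation up to this error and the residuals. Assumption 3 gives
$$[\![x_{j\tau}]\!]_L\le C\big(\rho+\kappa\sqrt\mu\,\|x\|\big)/\delta .$$

Since $\kappa\le C\delta^{-2}$, the two estimates yield $\|x\|\le C\delta^{-3}(\|f\|+\varepsilon\|x\|)$. For $\varepsilon\le c\delta^3$, it follows that $\|x\|\le C\delta^{-3}\|f\|$, uniformly in $\sigma\ge0$ and $h>0$.

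The time-reversed adjoint has the same form with $d$ and $k$ exchanged, again apart from a term of norm at most $\mu$. Invertibility, causality, existence and uniqueness now follow exactly as for Theorem 2.

Finally, let $\alpha\le c\delta^3/(1+h)$. Changing $\sigma$ from 0 to $-\alpha$ perturbs the operator by at most $\alpha+e^{\alpha h}-1\le2\alpha(1+h)$. For small $c$, the bound on the inverse persists up to a factor of 2, and the holomorphy argument gives the weighted estimate. The initial data contribute only forcing terms of weighted norm at most $C(|x_0|+\|\Psi\|_{L^2})$. □
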